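# A Hemisphere Theorem for Distributed Consensus and Optimization on Riemannian Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for distributed algorithms on compact submanifolds require the agents to start close together. We ask how far apart they may start if only a bound $\kappa_g$ on the extrinsic geodesic curvature is known. The answer is a geodesic ball of any radius below $\pi/(2\kappa_g)$, and this constant is optimal. It does not depend on the dimension, the reach, the number of agents or the network, and one communication round per iteration suffices. The proof rests on a sharp inequality which shows that, on such a ball, $\cos(\kappa_g d_{\mathcal M}(P,\cdot))$ is the restriction of a concave function of the ambient space. The same inequality gives the optimal uniqueness radius for the local induced arithmetic mean and for networks with anchored agents. It also shows that distributed stochastic proximal methods converge from the whole region.

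**Keywords:** Riemannian consensus, second fundamental form, region of attraction, distributed stochastic optimization.

## 1 Introduction

Agents that jointly estimate a subspace, a dictionary or an attitude must agree on a point of a manifold $\mathcal M\subset\mathbb R^n$. The standard update is

$$X_{i,k+1}=\mathcal R_{X_{i,k}}\Big(\alpha\,\mathcal P_{X_{i,k}}\sum_j w_{ij}(X_{j,k}-X_{i,k})+v_{i,k}\Big),\tag{1}$$

where $\mathcal R$ is a retraction, $\mathcal P_X$ projects onto $T_X\mathcal M$, and $v_{i,k}$ is a local search direction. Zhao, Wang, Lei and Chen [1] analyze (1) through a bound $\kappa_g$ on the curvature of geodesics of $\mathcal M$ in $\mathbb R^n$. Earlier analyses use the reach, which also measures how close different sheets of $\mathcal M$ come to each other. The change of parameter raises a question: *how large a region of attraction does $\kappa_g$ alone guarantee?*

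On a sphere the answer is an open hemisphere, because a linear height function obeys a maximum principle. A general submanifold has no such linear function, and geodesic convexity does not replace it. On the flat torus $S^1\times S^1\subset\mathbb R^4$, a chord of the geodesic with direction $(1,2)$ has tangential part $(\sin s,\sin 2s)$. Thus (1) pushes agents out of arbitrarily small geodesically convex sets. We prove that the sphere is nevertheless the worst case.

### 1.1 Literature Review

Extrinsic consensus and the induced arithmetic mean (IAM) were developed in [2]. Local linear convergence was proved on the Stiefel manifold in [3] and on compact submanifolds in [4], [5], using $t>1$ communication rounds per iteration. Hu and Deng [6] allow $t=1$, in a neighborhood that shrinks with the spectral gap and with the number of agents. Hemisphere results for spheres appear in [7], [8]. The intrinsic protocol of [9] uses logarithms instead of chords and has different dynamics.

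Table 1 compares the regions. There $R$ is the reach, $\hat X$ is the IAM of the $N$ agents, and $\sigma_2$ is the second singular value of the weight matrix.

**Table 1.** Initial regions on general compact submanifolds.

| Work | Initial region | Rounds per iteration |
|---|---|---|
| [5, Thm. 3.5] | $\max_i\lVert X_i-\hat X\rVert=\mathcal O(N^{-1/2})$ | $t\ge\log_{\sigma_2}\frac1{4\sqrt N}$ |
| [6, Thm. 3.3] | $\lVert\mathbf X-\hat{\mathbf X}\rVert<\min\{R\alpha(1-\sigma_2),R/4\}$ | $1$ |
| [1] | deviation from $\hat X$ at most $\frac1{20\kappa_g}$, and $\frac1{100\kappa_g}$ in root mean square | $t\ge\log_{\sigma_2}\frac1{5\sqrt N}$ |
| This paper | $\max_i d_{\mathcal M}(P,X_i)<\frac{\pi}{2\kappa_g}$ for some $P$ (optimal) | $1$ |

The closest geometric results concern intrinsic notions. They include the intrinsic consequences of extrinsic curvature bounds [10], existence and uniqueness of harmonic maps into regular balls [11], [12], and uniqueness of the Riemannian center of mass [13]. We borrow three ideas from that theory: using the cosine of the distance as a test function, moving the center of an enclosing ball, and deducing uniqueness from nondegeneracy of all critical points. In [14], Euclidean balls smaller than the reach are shown to cut out geodesically convex sets. Our inequality runs in the opposite direction and needs no reach.

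### 1.2 Main Contributions

First, we prove an ambient concavity inequality for the cosine of the intrinsic distance (Theorem 1). It is an identity on spheres and is equivalent to the curvature bound. To our knowledge it is new. It yields uniqueness of anchored equilibria and of the local IAM up to radius $\pi/(2\kappa_g)$.

Second, we prove linear convergence to consensus from every ball of smaller radius, on directed and switching networks, with robustness to perturbations (Theorem 3). Beyond this radius, consensus can fail on an open set of initial points.

Finally, we show that the stochastic proximal framework of [1] converges from the same region with $t=1$ (Theorem 4).

### 1.3 Paper Organization

Section 2 collects preliminaries and Section 3 describes the algorithms. Section 4 contains the main results, Section 5 shows their sharpness, and Section 6 concludes.

## 2 Preliminaries

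**Notations.** $\mathcal M\subset\mathbb R^n$ is a compact connected smooth submanifold without boundary, of positive dimension. Its intrinsic distance is $d$, and $B(P,r)$ is a closed geodesic ball. We put $\mathcal P_X^\perp=I-\mathcal P_X$. For $\mathbf X\in\mathcal M^N$, let $\operatorname{rad}(\mathbf X)=\min_P\max_i d(P,X_i)$. We write $\mathbf X\subset B$ if all $X_i$ lie in $B$.

### 2.1 Riemannian Geometry

**Assumption 1.** The second fundamental form satisfies $\|\Pi(v,v)\|\le\kappa_g\|v\|^2$.

*From now on we rescale so that $\kappa_g=1$.* In the original units, every radius below is divided by $\kappa_g$. Define

$$\phi_P(X)=\cos\min\{d(P,X),\pi\},$$

and drop the subscript when $P$ is fixed. The following facts are standard. Lemmas 1 and 2 are proved in Appendix A.

**Lemma 1.**

(a) The injectivity radius is at least $\pi$. For $r<\pi/2$, the ball $B(P,r)$ is geodesically convex and $d(P,\cdot)$ is convex on it.

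(b) $\|\operatorname{Exp}_Xv-X-v\|\le\|v\|^2/2$. If $d(X,Y)\le\pi$, then $d(X,Y)\le\frac\pi2\|X-Y\|$.

(c) $\phi$ is $1$-Lipschitz for $d$. Where $d(P,\cdot)<\pi$, it is smooth, $\|\operatorname{grad}\phi\|^2=1-\phi^2$, and $-2I\preceq\operatorname{Hess}\phi\preceq-\phi I$.

As in [1], the retraction is continuous and satisfies $\|\mathcal R_X(v)-X-v\|\le M_2\|v\|^2$. Put $A=2(1+M_2)$.

**Lemma 2.** If $X\in B(P,\pi/2)$ and $v\in T_X\mathcal M$ has $\|v\|\le1/A$, then

$$\phi(\mathcal R_X(v))\ge\phi(X)+\langle\operatorname{grad}\phi(X),v\rangle-A\|v\|^2 .$$

### 2.2 Stationarity Measurement

For a weakly convex $f$, let $\partial_Rf(Y)=\mathcal P_Y\partial f(Y)$. Given $\lambda>0$, define

$$\mathcal E(\mathbf X)=\inf_{Y\in\mathcal M}\max\Big\{\operatorname{dist}^2(0,\partial_Rf(Y)),\ \frac1{\lambda^2N}\sum_id^2(X_i,Y)\Big\}.$$

A small value means that the agents are near a common, nearly stationary point.

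**Remark 1.** The ambient proximal residual used in [1] cannot be controlled by $\kappa_g$ alone. Take a closed plane curve of curvature at most $1$ with two horizontal segments, one at height $\lambda L$ above the other, and let $f(x)=Lx_2$. An interior point of the upper segment is stationary and is fixed by the subgradient method. Its ambient proximal point lies on the lower segment, so the residual divided by $\lambda$ remains $L$. This is why we use intrinsic distances.

## 3 Distributed Algorithms

### 3.1 The Network

The matrices $W_k=(w_{ij})$ are nonnegative and row-stochastic. They may be nonsymmetric and may vary with $k$. For $\alpha\in(0,1]$, let $Q_k=(q_{ij})=(1-\alpha)I+\alpha W_k$.

**Assumption 2.** There is an integer $m\ge1/\alpha$ such that, for every $k$, any two rows of $Q_{k+m-1}\cdots Q_k$ have total variation distance at most $1/32$.

This says only that the linear protocol converges uniformly. For a fixed symmetric $W$ with $\sigma_2<1$, one can take

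$$m=\Big\lceil\frac{\log(32\sqrt N)}{\alpha(1-\sigma_2)}\Big\rceil .$$

### 3.2 The Algorithm Framework

Besides (1), we consider the averaging update

$$X_{i,k+1}=\hat z_i,\qquad z_i=\sum_jq_{ij}X_{j,k},\tag{2}$$

where $\hat z$ is the local IAM constructed in Corollary 2. If the reach equals $1/\kappa_g$, this is the projected protocol of [4], [6].

To minimize $f=\frac1N\sum_if_i$ over $\mathcal M$, the framework of [1] uses (1) with

$$v_{i,k}=\arg\min_{v\in T_{X_{i,k}}\mathcal M}\Big\{F_{i,X_{i,k}}(X_{i,k}+v,\xi_{i,k})+\frac\beta2\|v\|^2\Big\}.\tag{3}$$

The next assumption, needed only in Section 4.3, covers the stochastic subgradient, proximal point and prox-linear methods.

**Assumption 3.** The functions $f_i$ and the measurable models $F_{i,X}(\cdot,\xi)$ are $L$-Lipschitz and $\rho$-weakly convex on $\mathbb R^n$. Samples are independent of the past. For $v\in T_X\mathcal M$,

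$$\mathbb EF_{i,X}(X,\xi)=f_i(X),\qquad \mathbb EF_{i,X}(X+v,\xi)\le f_i(X+v)+\tfrac\tau2\|v\|^2 .$$

## 4 Main Results

### 4.1 Key Inequality

We begin with a device for turning local information into global information.

**Lemma 3.** Let $G$ be smooth on a compact Riemannian manifold, let $B$ be a compact connected subset, and let $c\in\mathbb R$. Suppose that:

(a) every gradient ascent trajectory that starts in $B$ and satisfies $G\le c$ for all time stays in $B$;

(b) every critical point in $B\cap\{G\le c\}$ has negative definite Hessian.

If $Y$ is a critical point in $B\cap\{G\le c\}$, then every ascent trajectory from $B$ converges to $Y$. In particular, $G\le G(Y)$ on $B$.

*Proof.* Let $U$ be the open set of points whose trajectory reaches $\{G>c\}$. A trajectory from $B\setminus U$ stays in $B\cap\{G\le c\}$ and accumulates at a critical point there. By (b), that point is asymptotically stable, so the trajectory converges to it. The basins of these critical points are open, pairwise disjoint, and disjoint from $U$. Together with $U$ they cover the connected set $B$. Hence $B$ lies in the basin of $Y$. ∎

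**Theorem 1.** Let $X,Y\in B(P,\pi/2)$ and $0\le\mu\le\min\{\phi(X),\phi(Y)\}$. Then

$$\phi(X)\le\phi(Y)+\langle\operatorname{grad}\phi(Y),X-Y\rangle-\frac\mu2\|X-Y\|^2-(\phi(Y)-\mu)\,\|\mathcal P_Y^\perp(X-Y)\|.\tag{4}$$

*Proof.* By continuity we may assume $\mu<\min\{\phi(X),\phi(Y)\}$. Fix a normal vector $\nu$ at $Y$ with $\|\nu\|<\phi(Y)-\mu$. Put $a=\nu-\operatorname{grad}\phi(Y)$ and

$$G(Z)=\phi(Z)+\langle a,Z-Y\rangle+\frac\mu2\|Z-Y\|^2,\qquad w(Z)=a+\mu(Z-Y).$$

Let $B=B(P,\arccos\mu)=\{\phi\ge\mu\}$. After modifying $G$ away from $B$, we may assume that it is smooth on $\mathcal M$. By the Gauss formula and Lemma 1(c), on $B$ we have

$$\operatorname{grad}G=\operatorname{grad}\phi+\mathcal P_Zw,\qquad \operatorname{Hess}G\preceq\big(\mu-\phi+\|\mathcal P_Z^\perp w\|\big)I.\tag{5}$$

So $Y$ is a critical point, with value $c:=\phi(Y)$.

The point of this choice of $G$ is that its value controls $\|w\|$. Indeed,

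$$\|w(Z)\|^2=\|a\|^2+2\mu\big(G(Z)-\phi(Z)\big),\qquad \|a\|^2<1-c^2+(c-\mu)^2=1+\mu^2-2\mu c .$$

Therefore, at every $Z\in B$ with $G(Z)\le c$,

$$\|w(Z)\|^2<1+\mu^2-2\mu\phi(Z)=\|\operatorname{grad}\phi(Z)\|^2+(\phi(Z)-\mu)^2.\tag{6}$$

If such a $Z$ lies on $\partial B$, then $\phi(Z)=\mu$ and (6) gives $\|w\|<\|\operatorname{grad}\phi\|$. Hence $\langle\operatorname{grad}G,\operatorname{grad}\phi\rangle>0$, and the ascent flow points strictly into $B$.

If such a $Z$ is critical, then $\|\mathcal P_Zw\|=\|\operatorname{grad}\phi\|$, and (6) gives $\|\mathcal P_Z^\perp w\|<\phi(Z)-\mu$. By (5), the Hessian is negative definite.

Lemma 3 now yields $G(X)\le\phi(Y)$. Taking the supremum over $\nu$ proves (4). ∎

**Remark 2.** On the unit sphere, (4) is an identity for every $\mu$. For $Y=P$ and $\mu=0$, it reads $\|\mathcal P_P^\perp(X-P)\|\le1-\cos d(P,X)$. This sharpens the normal vector inequality of [1] on $B(P,\pi/2)$. Letting $X\to P$ recovers Assumption 1, so (4) characterizes the curvature bound.

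**Corollary 1.**

(i) On $B(P,\pi/2)$, $\phi$ is the restriction of a concave $1$-Lipschitz function on $\mathbb R^n$.

(ii) Let $d(P,Y)=r\in(0,\pi/2)$, and let $u$ be the gradient of $d(P,\cdot)$ at $Y$. Then $B(P,r)$ lies in the Euclidean ball of radius $\tan r$ centered at $Y-u\tan r$.

*Proof.* For $\mu=0$, the right side of (4) is concave and $1$-Lipschitz in $X\in\mathbb R^n$. Its minimum over $Y$ is the extension in (i). For (ii), take $\mu=\cos r$ and complete the square. ∎

We next fix some of the agents and study the equilibria of the others. This gives a counterpart, for chordal energies on graphs, of the Jäger–Kaul theorem [12].

**Theorem 2.** Let $w_{ij}\ge0$ be symmetric weights of a connected graph, and let $h=\frac14\sum_{i,j}w_{ij}\|X_i-X_j\|^2$. Fix a nonempty proper subset of the agents at points of $B(P,r)$, where $r<\pi/2$. As a function of the free agents, $h$ has exactly one critical point with $\mathbf X\subset B(P,\pi/2)$. This point lies in $B(P,r)$, is a nondegenerate minimum, and attracts every descent trajectory starting in $B(P,\pi/2)$.

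*Proof.* Write $\phi_i=\phi(X_i)$ and $g_i=\sum_jw_{ij}(X_j-X_i)$. The descent flow is $\dot X_i=\mathcal P_{X_i}g_i$. Summing (4) with $\mu=0$ gives

$$\langle\operatorname{grad}\phi(X_i),g_i\rangle\ge\sum_jw_{ij}(\phi_j-\phi_i)+\phi_i\|\mathcal P_{X_i}^\perp g_i\|.$$

The right side is nonnegative when $\phi_i=0$. By Nagumo's invariance criterion, the product of the balls $B(P,\pi/2)$ is invariant. A minimizer of $h$ on this set is therefore a critical point.

At any critical point in the set, $g_i$ is normal for each free $i$, so

$$\sum_jw_{ij}(\phi_i-\phi_j)\ge\phi_i\|g_i\|\ge0.\tag{7}$$

The discrete minimum principle gives $\phi_i\ge\cos r$ for all $i$. Let $v_i$ be tangent vectors that vanish at the fixed agents. By (7),

$$\begin{aligned}\operatorname{Hess}h[v,v]&=\frac12\sum_{i,j}w_{ij}\|v_i-v_j\|^2-\sum_i\langle g_i,\Pi(v_i,v_i)\rangle\\&\ge\sum_{i,j}w_{ij}\Big(\frac{\phi_j}{\phi_i}\|v_i\|^2-\langle v_i,v_j\rangle\Big)=\frac12\sum_{i,j}w_{ij}\phi_i\phi_j\Big\|\frac{v_i}{\phi_i}-\frac{v_j}{\phi_j}\Big\|^2 .\end{aligned}$$

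By connectivity this is positive unless $v=0$. Apply Lemma 3 with $G=-h$ and $c=0$. ∎

**Corollary 2 (Local IAM).** Let $z=\sum_j\omega_jX_j$ be a convex combination of points of $B(P,r)$, where $r<\pi/2$. Then $\|\cdot-z\|^2$ has exactly one critical point $\hat z$ in $B(P,\pi/2)$. It lies in $B(P,r)$ and satisfies

$$\sum_j\omega_j\phi(X_j)\le(1-\|z-\hat z\|)\,\phi(\hat z).\tag{8}$$

Moreover, $d(\hat z,\hat z')\le\|z-z'\|/\cos r$ for all $z,z'$ in the convex hull of $B(P,r)$.

*Proof.* Apply Theorem 2 to a star whose center is the only free agent. Then (7) is (8), which gives $1-\|z-\hat z\|\ge\cos r$. So the Hessian of $\frac12\|\cdot-z\|^2$ at $\hat z$ is at least $\cos r$. By uniqueness and the implicit function theorem, $z\mapsto\hat z$ is locally the restriction of a smooth map whose derivative at $z$ has norm at most $1/\cos r$. Integrate along the segment from $z$ to $z'$. ∎

The point $\hat z$ is the limit of the descent flow started at any $X_j$, so it can be computed without knowing $P$. On the sphere, (8) is an equality and the constant $1/\cos r$ cannot be lowered.

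### 4.2 Consensus Analysis

The next lemma says that an agent can deviate from the linear protocol only by gaining height $\phi$. We write $\mathbf X$ and $\mathbf X^+$ for consecutive iterates. For (2), we set $v_i=0$ and $\eta=0$.

**Lemma 4.** Let $\mathbf X\subset B(P,r)$ with $\mu=\cos r>0$ and $r<\pi/2$. Consider either (2), or (1) with $\alpha\le\mu/(8A)$ and $\|v_i\|\le\eta\le1/(2A)$. There are numbers $\epsilon_i\ge0$ such that

$$\phi(X_i^+)\ge\sum_jq_{ij}\phi(X_j)+\frac\mu4\epsilon_i+\langle\operatorname{grad}\phi(X_i),v_i\rangle-2A\eta^2,\tag{9}$$

$$\Big\|X_i^+-\sum_jq_{ij}X_j\Big\|\le\frac32(\epsilon_i+\eta).\tag{10}$$

*Proof.* For (2), take $\epsilon_i=\|\hat z_i-z_i\|$ and use (8).

For (1), take $\epsilon_i=\alpha\sum_jw_{ij}\|X_j-X_i\|^2$ and $u_i=\alpha\mathcal P_{X_i}g_i$, with $g_i$ as above. Then $\|u_i\|^2\le\alpha\epsilon_i$ and $\|u_i\|\le\pi\alpha\le1/(2A)$. Theorem 1 gives

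$$\phi(X_i)+\langle\operatorname{grad}\phi(X_i),u_i\rangle\ge\sum_jq_{ij}\phi(X_j)+\frac\mu2\epsilon_i .$$

Since $A\|u_i+v_i\|^2\le\frac\mu4\epsilon_i+2A\eta^2$, Lemma 2 proves (9).

By Lemma 1(b), $\|\mathcal P_{X_i}^\perp(X_j-X_i)\|\le\frac{\pi^2}8\|X_j-X_i\|^2$. So the left side of (10) is at most

$$\alpha\|\mathcal P_{X_i}^\perp g_i\|+\eta+M_2\|u_i+v_i\|^2\le\Big(\frac{\pi^2}8+\frac18\Big)\epsilon_i+\frac32\eta .\qquad∎$$

After $m$ steps the linear protocol has nearly reached consensus. The agents that remain near the boundary of the ball have gained little height, so they have followed the linear protocol and form a small cluster. Moving the center toward this cluster reduces the radius. Appendix B gives the details.

**Lemma 5.** Let Assumption 2 hold, let $0<r<\pi/2$, and put $s=10^{-3}\sin r\cos r$. Consider either (2), or (1) with $\alpha\le\cos r/(16A)$ and $\|v_{i,k}\|\le\eta\le s/(2m)$. If $\mathbf X_k\subset B(P,r)$, then $\mathbf X_{k+l}\subset B(P,r+s)$ for $0\le l\le m$, and $\operatorname{rad}(\mathbf X_{k+m})\le r-s$.

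**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\operatorname{rad}(\mathbf X_0)\le r_0$ with $0<r_0<\pi/2$. Consider (2) with any $\alpha\in(0,1]$, or (1) with $\alpha\le\cos r_0/(16A)$. Put $q=e^{-1/1001}$.

(i) If all $v_{i,k}=0$, then every ball of radius at most $r_0$ that contains $\mathbf X_k$ also contains $\mathbf X_{k+1}$. The agents converge to a common point, and

$$\tan\operatorname{rad}(\mathbf X_k)\le q^{\lfloor k/m\rfloor}\tan r_0 .$$

(ii) If all $\|v_{i,k}\|\le\eta$ and $\delta:=4000\,m\eta\le\sin2r_0$, then

$$\operatorname{rad}(\mathbf X_k)\le\max\big\{2q^{\lfloor k/m\rfloor}\tan r_0,\ \delta\big\}.$$

*Proof.* Write $s=s(r)$ as in Lemma 5. On $[r-s,r]$ we have $(\log\tan x)'=2/\sin2x\ge2/(1.001\sin2r)$. Hence $\tan(r-s)\le q\tan r$.

Choose $r_*\in[0,\pi/4]$ with $\sin2r_*=\delta$, taking $\delta=0$ in case (i). Every positive $r\in[r_*,r_0]$ has $\sin 2r\ge\delta$ and so meets the hypotheses of Lemma 5. Define $r_{j+1}=\max\{r_j-s(r_j),r_*\}$. By induction,

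$$\operatorname{rad}(\mathbf X_{jm})\le r_j,\qquad\tan r_j\le\max\{q^j\tan r_0,\tan r_*\}.$$

Between times $jm$ and $(j+1)m$, the radius is at most $1.001\,r_j$. Since $r_*\le\pi\delta/4$, this proves (ii).

In case (i), invariance of balls follows from (9), and it gives the stated rate at all times. Each ball contains all later iterates and the radii tend to zero, so the agents converge to one point. ∎

**Remark 3.** If $\mathcal M$ has reach $R$, one may take $\kappa_g=1/R$ [15]. Also $d(X,Y)\le2R\arcsin(\|X-Y\|/2R)$ whenever $\|X-Y\|<2R$ [14]. So Theorem 3 applies as soon as $\max_i\|X_i-P\|<\sqrt2\,R$ for some $P\in\mathcal M$. Its region contains the earlier regions of Table 1. Inside their smaller regions, [5] and [6] obtain better contraction constants and allow a unit step in (1).

### 4.3 Convergence of the Stochastic Proximal Framework

Put $\Gamma=\rho+\tau+L$, $\lambda=1/(12\Gamma)$ and $\Delta=\max_{\mathcal M}f-\min_{\mathcal M}f$. The proof below adapts the envelope argument of [16], [17], with $1-\phi$ in place of the squared distance. By (9), the consensus step does not increase this penalty.

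**Theorem 4.** Let Assumptions 1–3 hold with deterministic doubly stochastic $W_k$. Let $\operatorname{rad}(\mathbf X_0)\le r_0$, where $\pi/4\le r_0<\pi/2$. Run (1) and (3) with

$$\alpha\le\frac{\cos r_0}{16A},\qquad\beta\ge\bar\beta:=\frac{48000\,m\Gamma}{\cos r_0}.$$

Put $\delta=4000\,mL/\beta$ and $k_0=m\lceil1001\log(2\tan r_0/\delta)\rceil$. Then $\operatorname{rad}(\mathbf X_k)\le\delta$ for $k\ge k_0$. For $K\ge m$ and an absolute constant $C$,

$$\frac1K\sum_{k=k_0}^{k_0+K-1}\mathbb E\,\mathcal E(\mathbf X_k)\le\frac{4\beta\Delta}K+C\,\frac{m\Gamma L^2}\beta .$$

*Proof.* Let $H_i$ be the sampled model in (3), viewed as a function of $v\in T_{X_i}\mathcal M$. Optimality gives $-\beta v_i\in\partial H_i(v_i)$, so $\|v_i\|\le\eta:=L/\beta$. Also $\delta\le\lambda L\cos r_0\le\sin2r_0$. Theorem 3(ii) gives the radius bound.

Let $\psi(u)=1-\cos u$ on $[0,\pi/2]$ and $\psi(u)=1+u-\pi/2$ beyond. Define

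$$S(\mathbf X,Y)=\frac1N\sum_i\psi(d(X_i,Y)),\qquad V(\mathbf X)=\min_{Y\in\mathcal M}\Big\{f(Y)+\frac1\lambda S(\mathbf X,Y)\Big\}.$$

Fix $k\ge k_0$, with $\mathbf X=\mathbf X_k\subset B(P,\delta)$. Let $Y$ attain the minimum, and write $S=S(\mathbf X,Y)$ and $d_i=d(X_i,Y)$. Comparing with $P$ gives

$$f(Y)+\frac S\lambda\le f(P)+\frac{\delta^2}{2\lambda}.\tag{11}$$

We first check that $Y$ is near the agents. Recall that $\delta\le\lambda L\le1/12$. If $u=d(P,Y)-\delta\ge1/2$, then (11) gives $u/6\le\psi(u)\le S\le u/12+1/96$, which is impossible. So $d_i<2/3$, and hence $d_i^2\le3\psi(d_i)$. Optimality of $Y$ gives $\operatorname{dist}(0,\partial_Rf(Y))\le\frac1{\lambda N}\sum_i\sin d_i$. Therefore

$$\mathcal E(\mathbf X)\le3S/\lambda^2.\tag{12}$$

Let $\zeta_i=\operatorname{grad}\phi_Y(X_i)=\frac{\sin d_i}{d_i}\operatorname{Exp}_{X_i}^{-1}Y$. By Lemma 1(b), $\|X_i+\zeta_i-Y\|\le d_i^2/2+d_i^3/6\le d_i^2$. Weak convexity and $\beta\ge2\rho$ give

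$$\begin{aligned}-\beta\langle v_i,\zeta_i\rangle&\le H_i(\zeta_i)-H_i(v_i)-\beta\|v_i\|^2+\tfrac\rho2\|\zeta_i-v_i\|^2\\&\le H_i(\zeta_i)-H_i(0)+\rho d_i^2+\frac{L^2}{2\beta}.\end{aligned}$$

Its conditional expectation is at most $f_i(Y)-f_i(X_i)+3\Gamma\psi(d_i)+L^2/(2\beta)$. By (11) and $\delta\le\lambda L$, we have $\frac1N\sum_if_i(X_i)\ge f(Y)+S/\lambda-\frac32L\delta$. Averaging over $i$ gives

$$-\frac\beta N\sum_i\mathbb E_k\langle v_i,\zeta_i\rangle\le-\frac{3S}{4\lambda}+\frac32L\delta+\frac{L^2}{2\beta}.$$

Now apply (9) on $B(Y,\pi/3)$. It shows that $\phi_Y(X_i^+)\ge\frac12-2\eta>0$, so $\psi(d(X_i^+,Y))=1-\phi_Y(X_i^+)$. Since $Q_k$ is doubly stochastic,

$$S(\mathbf X^+,Y)\le S-\frac1N\sum_i\langle v_i,\zeta_i\rangle+2A\eta^2 .$$

Because $m\ge16A$, we have $(\frac12+2A)\eta\le\delta/2$. Using $Y$ as a competitor in $V(\mathbf X^+)$, and then (12), we obtain

$$\mathbb E_kV(\mathbf X_{k+1})\le V(\mathbf X_k)-\frac{\mathcal E(\mathbf X_k)}{4\beta}+\frac{2\delta\eta}\lambda .$$

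Sum over $k$, and use $V\ge\min f$ and $V(\mathbf X_{k_0})\le\max f+\delta^2/(2\lambda)$. The average of $\mathbb E\,\mathcal E$ is then at most

$$\frac{4\beta\Delta}K+\Big(8+\frac{8000\,m}K\Big)\frac{\delta L}\lambda,$$

and $\delta L/\lambda=48000\,m\Gamma L^2/\beta$. ∎

**Remark 4.** In the original units, $\Gamma=\rho+\tau+\kappa_gL$. The choice $\beta=\max\{\bar\beta,L\sqrt{m\Gamma K/\Delta}\}$ gives the rate $\mathcal O\big(L\sqrt{m\Gamma\Delta/K}+\bar\beta\Delta/K\big)$. The order $K^{-1/2}$ is the usual one. What the theorem adds is the optimal initial region, with single-step communication and no bound on the reach.

## 5 Examples Showing Sharpness

### 5.1 The Radius Is Optimal on Every Network

Suppose that a geodesic of $\mathcal M$ is half of a unit circle, with endpoints $X$ and $X'$. The chord $X'-X$ is normal at both ends. Any division of the agents between $X$ and $X'$ is then a fixed point of (1) with $v_{i,k}=0$, and it has radius $\pi/2$. Both endpoints are critical for the squared distance to their Euclidean midpoint. So Theorems 2 and 3 and Corollary 2 all fail at radius $\pi/2$.

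This applies to the sphere, the oblique manifold, and the Stiefel manifolds $\mathrm{St}(n,p)$ with $n>p$, for which $\kappa_g=1$. In each case, rotate one column within a plane, chosen orthogonal to the other columns in the Stiefel case. It also applies to long closed curves that contain such an arc, whose convexity radius is arbitrarily large. The threshold is thus extrinsic.

### 5.2 Beyond the Radius, Failure Is Stable

Fix $\varepsilon\in(0,1)$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ with integral $\pi/2$, equal to $1$ on $[0,\pi/2-\varepsilon]$ and to $0$ on $[\pi/2+\varepsilon,\infty)$. Put $\Theta(\ell)=\int_0^\ell\chi$ and $(a,b)(\ell)=\int_0^\ell(\cos\Theta,\sin\Theta)$. Rotate this meridian about the $b$-axis, and close the surface by reflection at $\ell=5$.

The principal curvatures are $\chi$ and $\sin\Theta/a$. Since $a\ge\int\chi\cos\Theta=\sin\Theta$, we have $\kappa_g=1$. The band $\pi/2+\varepsilon<\ell<\pi/2+2\varepsilon$ is cylindrical and lies within distance $\pi/2+2\varepsilon$ of the pole.

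Place a ring of $N\ge5$ agents in this band, with weights $1/3$. Run (1) with $\mathcal R=\operatorname{Exp}$, $v_{i,k}=0$ and any $\alpha\in(0,1]$. Heights are averaged linearly, so the agents stay in the band. Consecutive angular gaps obey

$$\gamma_i^+=\gamma_i+\tfrac\alpha3(\sin\gamma_{i+1}-2\sin\gamma_i+\sin\gamma_{i-1}).$$

This map is order-preserving on the box $[\pi/N,\pi/2]^N$ and fixes constant vectors, so it preserves the box. The equally spaced ring lies in the interior of the box. Hence an open set of initial points never reaches consensus, and the radius is optimal even for almost-everywhere convergence.

### 5.3 The Step Size for General Retractions

On $S^2$, consider $\mathcal R_X(v)=\operatorname{Exp}_X(v-\|v\|^2\operatorname{grad}\phi(X))$, for which $M_2=3$ is valid. Place two agents at orthogonal points of $\partial B(P,r)$, with $\pi/4\le r<\pi/2$ and $w_{ij}=1/2$. The vector $v'$ passed to $\operatorname{Exp}$ satisfies

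$$\langle\operatorname{grad}\phi,v'\rangle=\tfrac\alpha2\cos r-\tfrac{\alpha^2}4\sin^2r .$$

This is negative for $4\cos r<\alpha\le1$, and then both agents leave the ball. So invariance under general retractions requires $\alpha=\mathcal O(\cos r)$.

## 6 Conclusion

Among submanifolds with curvature bound $\kappa_g$, the round sphere has the smallest guaranteed consensus radius, namely $\pi/(2\kappa_g)$. The reason is the ambient concavity of the cosine of the distance, which also governs means, anchored networks and stochastic proximal methods. We have not optimized the constants in the rates. We also do not know whether the exponential map admits a step size that stays bounded below as the initial radius approaches the threshold, as the averaging update (2) does.

## Appendix

### A. Proofs of Lemmas 1 and 2

Polarization gives $\|\Pi(u,v)\|\le1$ for unit vectors. By the Gauss equation, sectional curvatures lie in $[-2,1]$. Closed geodesics have length at least $2\pi$ by Fenchel's theorem. Klingenberg's lemma [18] then gives injectivity radius at least $\pi$.

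For $r=d(P,\cdot)\in(0,\pi)$, Hessian comparison [18] bounds $\operatorname{Hess}r$ on $(\operatorname{grad}r)^\perp$ between $\cot r$ and $\sqrt2\coth(\sqrt2r)$. This gives the standard convexity statements in (a). It also gives (c), because $\sqrt2\coth(\sqrt2r)\sin r\le\sqrt{2+r^{-2}}\,\sin r\le\sqrt3$.

The first part of (b) follows by integrating the acceleration of a geodesic twice. For the second, take a minimizing geodesic of length $\ell\le\pi$. At distance $\sigma$ from its midpoint, its tangent makes an angle at most $\sigma$ with the tangent at the midpoint. So the chord has length at least $2\sin(\ell/2)\ge2\ell/\pi$.

For Lemma 2, let $\sigma\in[0,1]$. Then

$$\|\mathcal R_X(\sigma v)-\operatorname{Exp}_X(\sigma v)\|\le(M_2+\tfrac12)\|v\|^2<2 .$$

The intrinsic distance between these two points is continuous in $\sigma$ and vanishes at $0$. By (b) it never equals $\pi$. It is therefore at most $\frac\pi2(M_2+\frac12)\|v\|^2$. By (c), $\phi(\operatorname{Exp}_Xv)\ge\phi(X)+\langle\operatorname{grad}\phi(X),v\rangle-\|v\|^2$. Since $\phi$ is $1$-Lipschitz and $1+\frac\pi2(M_2+\frac12)\le A$, the lemma follows. ∎

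### B. Proof of Lemma 5

Put $r^+=r+s<\pi/2$. Then $\cos r^+\ge\frac12\cos r$ and $\sin r^+\le\frac32\sin r$. Since $m\ge1/\alpha$, we also have $4A\eta\le\sin r$. While the iterates lie in $B(P,r^+)$, Lemma 4 applies with $\mu=\cos r^+$. The last two terms of (9) then sum to at least $-2\eta\sin r$.

Define $Z_0=\mathbf X_k$, $Z_{l+1}=Q_{k+l}Z_l$, $E_0=0$ and $E_{l+1}=Q_{k+l}E_l+\epsilon_{k+l}$, where $\epsilon_{k+l}$ is the vector from Lemma 4. Induction on $l\le m$ gives

$$\phi(X_{i,k+l})\ge\cos r+\frac{\cos r}8E_{i,l}-2l\eta\sin r,\qquad\|X_{i,k+l}-Z_{i,l}\|\le\frac32(E_{i,l}+l\eta).\tag{13}$$

The induction continues because $2m\eta\le s$ and $\cos r-s\sin r\ge\cos r^+$. This proves the first claim.

Write $X_i'=X_{i,k+m}$, and call agent $i$ *outer* if $d(P,X_i')\ge r-8s$. For an outer agent, $\phi(X_i')\le\cos r+8s\sin r$. By (13),

$$E_{i,m}\le72\,s\tan r\le0.072\,r,\qquad\|X_i'-Z_{i,m}\|\le0.109\,r .$$

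Assumption 2 gives $\|Z_{i,m}-Z_{j,m}\|\le2r/32$. All mutual distances are at most $2r^+<\pi$, so Lemma 1(b) shows that any two outer agents satisfy

$$d(X_i',X_j')\le\tfrac\pi2(0.218+0.0625)\,r\le r^+/2 .$$

If there is no outer agent, we are done. Otherwise let $Y$ be the position of one. Let $P'$ lie on the minimizing geodesic from $P$ to $Y$, at the fraction $\sigma=4s/r^+$ of its length. Then $d(P,P')\le4s$, so every agent that is not outer lies within $r-4s$ of $P'$.

For an outer agent $i$, both $P$ and $Y$ lie in $B(X_i',r^+)$. By Lemma 1(a),

$$d(P',X_i')\le(1-\sigma)r^++\sigma r^+/2=r-s .$$

Hence $\mathbf X_{k+m}\subset B(P',r-s)$. ∎
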